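\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\St}{\mathcal{S}_N}
\newcommand{\hp}{\widehat{p}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\eps}{\varepsilon}

\title{On the minimax regret for quantum states\\
and other convex decision sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We determine the minimax regret of predicting an $N\times N$ quantum
state under logarithmic loss. This is the noncommutative version of
Cover's portfolio problem; its background is described
in~\cite{ZAK,TCL}, and the general terminology is that of~\cite{CBL}.
Over $n$ steps the minimax regret is asymptotically
$$
2n\ln\Bigl(1+\sqrt{N/n}\Bigr)\quad\text{for }n\ll N^3,
\qquad
\frac{N^2-1}{2}\ln\frac{n}{N^3}\quad\text{for }n\gg N^3.
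$$
Upper bounds of the same form hold for every exp-concave loss on every
convex body, with no condition on the gradients. The exponentially
weighted (Bayesian) average of all states misses the minimax regret by
an unbounded factor, whatever its prior.
Our starting point is Chernov's analysis of a time-varying
potential~\cite{Chernov}, in which a sum of weights is bounded by
induction and concavity absorbs the change of the learning rate.
We run this induction with the resolvent potential and the one-step
estimate of Batson, Spielman and Srivastava~\cite{BSS,SHS}.

Let $N\ge2$ and let $\St$ be the set of \emph{states}, that is,
Hermitian positive semidefinite $N\times N$ matrices of trace~$1$.
At step $t$ the forecaster announces $\hp_t\in\St$, and then a nonzero
positive semidefinite matrix $y_t$ is revealed. The loss is
$\ell(p,y)=-\ln\tr(yp)$. Put $\hL_n=\sum_{t\le n}\ell(\hp_t,y_t)$ and
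$L_n(q)=\sum_{t\le n}\ell(q,y_t)$. The regret is $\hL_n-\inf_qL_n(q)$,
and $R_{n,N}$ is the infimum of its worst-case value over all
(measurable) forecasters. The letters $c$ and $C$ denote positive
absolute constants, not always the same.

Given learning rates $\eta_t\in(0,1)$, the \emph{resolvent forecaster}
is defined by
\begin{gather*}
A_t=\sum_{k=1}^t\frac{y_k}{\tr(y_k\hp_k)}\,,\qquad
u_t=\frac{N}{\eta_t}+\sum_{k=1}^t\frac1{1-\eta_k}\,,\qquad
P_t=(u_tI-A_{t-1})^{-1},\\
\hp_t=(1-\eta_t)\frac{P_t^2}{\tr P_t^2}+\eta_t\frac{P_t}{\tr P_t}\,.
\end{gather*}

\begin{theorem}\label{thm:states}
Let $U=2n\ln\bigl(1+\sqrt{N/n}\bigr)$ and $d=N^2-1$.
\begin{itemize}
\item[(a)] If $1>\eta_1\ge\eta_2\ge\ldots>0$, the resolvent forecaster
is well defined and guarantees, for all $n$,
\begin{equation}\label{eq:bound}
\hL_n-\inf_qL_n(q)\le
n\ln\left(\frac{N}{n\eta_n}+\frac1n\sum_{t=1}^n\frac1{1-\eta_t}\right).
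\end{equation}
In particular, the constant rate $1/(1+\sqrt{n/N})$ gives
$R_{n,N}\le U\le2\sqrt{Nn}$, and $\eta_t=1/(1+\sqrt{2t/N})$ gives
regret at most $\sqrt{8Nn}$ for all $n$ at once.
\item[(b)] $R_{n,N}/U\to1$ as $n/N^3\to0$.
\item[(c)] If $n\ge N^3$, then
$$
-Cd\le R_{n,N}-\frac d2\ln\frac n{N^3}
\le\frac d2\ln\ln\frac{en}{N^3}+Cd\,.
$$
\item[(d)] For all $n$ and $N$, the ratio of $R_{n,N}$ to
$\min\{U,\,N^2\ln(2+n/N^3)\}$ lies between $c$ and $C$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Put $\eta_0=\eta_1$. We prove by induction that
\begin{equation}\label{eq:invariant}
u_tI-A_t\succ0\,,\qquad \tr(u_tI-A_t)^{-1}\le\eta_t\,.
\end{equation}
For $t=0$ the matrix is $(N/\eta_0)I$. Suppose
that~\eqref{eq:invariant} holds for $t-1$, and let
$$
h=\frac N{\eta_t}-\frac N{\eta_{t-1}}\ge0\,,\qquad
Z=(u_{t-1}+h)I-A_{t-1}\,.
$$
The function $x\mapsto x/(1+hx)$ is concave and increasing for $x\ge0$.
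Applying Jensen's inequality to the eigenvalues of
$(u_{t-1}I-A_{t-1})^{-1}$, we get
$$
\frac1N\tr Z^{-1}\le\frac{\eta_{t-1}/N}{1+h\eta_{t-1}/N}
=\frac{\eta_t}N\,.
$$
Write $\delta=1/(1-\eta_t)$ and $P=P_t=(Z+\delta I)^{-1}\succ0$.
Since $Z^{-1}-P=\delta Z^{-1}P\succeq\delta P^2$,
\begin{equation}\label{eq:room}
\tr P+\delta\tr P^2\le\eta_t\,.
\end{equation}
Let $y=y_t/\tr(y_t\hp_t)$ and $\lambda=\tr(yP)$.
As $\tr P\le\eta_t$, the definition of $\hp_t$ gives
\begin{equation}\label{eq:normal}
1=\tr(y\hp_t)\ge\frac{\tr(yP^2)}{\delta\tr P^2}+\lambda\,,
\end{equation}
so $\lambda<1$. The matrix $F=P^{1/2}yP^{1/2}$ satisfies
$0\preceq F\preceq\lambda I$, and hence
$(I-F)^{-1}\preceq I+F/(1-\lambda)$. Therefore
$u_tI-A_t=P^{-1/2}(I-F)P^{-1/2}$ is positive definite, and
by~\eqref{eq:normal} and~\eqref{eq:room}
$$
\tr(u_tI-A_t)^{-1}\le\tr P+\frac{\tr(yP^2)}{1-\lambda}
\le\tr P+\delta\tr P^2\le\eta_t\,.
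$$
This proves~\eqref{eq:invariant}. For any state $q$, concavity of the
logarithm now gives
$$
\hL_n-L_n(q)=\sum_{t=1}^n\ln\frac{\tr(y_tq)}{\tr(y_t\hp_t)}
\le n\ln\frac{\tr(A_nq)}n\le n\ln\frac{u_n}n\,,
$$
which is~\eqref{eq:bound}. The constant rate yields
$u_n=(\sqrt n+\sqrt N)^2$. The decreasing one yields
$u_n\le n+2\sqrt{2Nn}+N\le(\sqrt n+\sqrt{2N})^2$.

(b) Let $X$ be an $N\times n$ matrix of independent standard complex
Gaussian variables, with columns $x_t$, and let $y_t=x_tx_t^*$.
Given the past, $x_t^*\hp_tx_t$ has mean~$1$. Thus $\E\hL_n\ge0$ for
every forecaster, and it is enough to exhibit a state $q$, depending on
$X$, with small $\E L_n(q)$.

Put $m=\min\{n,N\}$ and $m'=\max\{n,N\}$, and fix positive integers
$r,k$ with $rk<m$. Take a singular value decomposition
$X=\sum_{i\le m}\sigma_ie_if_i^*$ with $\sigma_1\ge\sigma_2\ge\ldots$,
and let $q=\frac1r\sum_{i\le r}e_ie_i^*$. Then
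$$
x_t^*qx_t=\frac1r\sum_{i\le r}\sigma_i^2|f_i(t)|^2 .
$$
The law of $X$ is invariant under multiplication by a unitary matrix on
the right. So, given the singular values, $|f_1(t)|,\ldots,|f_r(t)|$
are distributed as the moduli of $r$ coordinates of a uniform unit
vector in $\mathbb{C}^n$. Hence $S=\sum_{i\le r}|f_i(t)|^2$ has the
$\mathrm{Beta}(r,n-r)$ law, each ratio $|f_i(t)|^2/S$ has conditional
mean $1/r$, and
$$
\E\ln S=-\sum_{j=r}^{n-1}\frac1j\ge-\frac1r-\ln\frac nr\,.
$$
Using these ratios as weights in Jensen's inequality, we obtain
\begin{equation}\label{eq:column}
\E\ln(x_t^*qx_t)\ge
\frac2r\,\E\ln(\sigma_1\cdots\sigma_r)-\ln n-\frac1r\,.
\end{equation}

By~\cite{DE}, the singular values of $X$ are distributed as those of an
$m\times m$ lower bidiagonal matrix $J$ with independent nonnegative
entries, where $J_{jj}^2$ and $J_{j+1,j}^2$ have Gamma laws of scale~$1$
and shapes $m'-j+1$ and $m-j$, respectively.
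Split $1,\ldots,rk$ into $r$ consecutive blocks of length $k$, and let
the columns of $V$ be their indicator vectors divided by $\sqrt k$.
These columns are orthonormal, so the product of the $r$ largest
singular values of $J$ is at least $\det(V^*JV)$.
The matrix $V^*JV$ is triangular. Each of its diagonal entries is $1/k$
times a sum of $k$ entries $J_{jj}$ with $j\le rk$ and $k-1$ entries
$J_{j+1,j}$ with $j<rk$.
A Gamma variable of shape $s+1$ has expected logarithm at least $\ln s$.
Also $\E\ln\sum_jW_j\ge\ln\sum_je^{\E\ln W_j}$ for positive $W_j$, by
convexity of $z\mapsto\ln\sum_je^{z_j}$. Therefore
$$
\frac1r\,\E\ln(\sigma_1\cdots\sigma_r)\ge
\ln\Bigl(\sqrt{m'-rk}+(1-1/k)\sqrt{m-rk}\Bigr).
$$
With $\gamma=1/k+rk/m$, the argument of the last logarithm is at least
$$
\sqrt{m'}+(1-2\gamma)\sqrt m\ge\sqrt n+(1-2\gamma)\sqrt N\,.
$$
If $\gamma\le1/2$, summing~\eqref{eq:column} over $t$ gives
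$$
R_{n,N}\ge2n\ln\Bigl(1+(1-2\gamma)\sqrt{N/n}\Bigr)-\frac nr
\ge(1-2\gamma)U-\frac nr\,.
$$
Let $\omega=(m^3/n)^{1/6}$. If $\omega\ge10$, take
$k=\lceil\omega\rceil$ and $r=\lceil\omega\sqrt{n/m}\,\rceil$.
Then $rk/m\le4/\omega$, $\gamma\le5/\omega$ and
$n/r\le\sqrt{nm}/\omega\le U/\omega$, where the last step uses
$2\ln(1+x)\ge\min\{1,x\}$. Thus
$$
R_{n,N}\ge(1-11/\omega)\,U\,.
$$

If $n/N^3\to0$, then $N\to\infty$. For $n\ge\sqrt N$ we also have
$\omega\to\infty$, and (b) follows. For $n<\sqrt N$, let $y_t$ be the
projection on a coordinate $j$ with $(\hp_t)_{jj}\le1/N$, and compare
with $q=\frac1n\sum_ty_t$. This gives $R_{n,N}\ge n\ln(N/n)$, while
$U\le n\ln(N/n)+2n$ and $N/n\to\infty$.

(c) The set $\St$ is a convex body of dimension $d$ in its affine hull,
and $-\ln\det$ is an $N$-self-concordant barrier for it~\cite{Nes04}.
Since $n/N^3\le Nn/d^2\le2n/N^3$, the upper bound is a special case of
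Theorem~\ref{thm:bodies}(b) below.

For the lower bound, draw $q$ uniformly from $\St$. Given $q$, draw
independent unit vectors $v_t\in\mathbb{C}^N$ with density $Nv^*qv$
relative to the uniform law, and let $y_t=v_tv_t^*$.
Any forecaster defines a probability density $\prod_tNv_t^*\hp_tv_t$,
so $\E(\hL_n-L_n(q))$ is at least the mutual information between $q$
and $(v_1,\ldots,v_n)$.
Given $q$, the matrix $(N+1)y_t-I$ has mean $q$, trace~$1$ and squared
Frobenius norm $N^2+N-1\le2d$. The average of these $n$ matrices
therefore estimates $q$ with mean squared error at most $2d/n$.
Gaussian laws maximize entropy for a given second moment, so the
conditional differential entropy of $q$ is at most
$\frac d2\ln(4\pi e/n)$. Its unconditional entropy is $\ln\vol\St$, and
by~\cite{ZS}
$$
\vol\St=\sqrt N\,(2\pi)^{N(N-1)/2}\,
\frac{\Gamma(1)\cdots\Gamma(N)}{\Gamma(N^2)}\,.
$$
Stirling's formula gives $\ln\vol\St\ge-\frac32d\ln N-Cd$, and
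subtracting the two entropies proves the lower bound.

(d) The upper bound follows from (a) and (c), because $U\le2N^2$ for
$n\le N^3$. By (b) and (c), there is an absolute $\eps>0$ such that the
lower bound holds for $n\le\eps N^3$ and for $n\ge N^3/\eps$.
In between we need $R_{n,N}\ge cN^2$. The opponent may play $y_t=I$, so
$R_{n,N}$ is nondecreasing in $n$. If $\eps N^3\ge N$, use the bound at
the horizon $\lfloor\eps N^3\rfloor$. Otherwise $N$ is bounded, and
$R_{n,N}\ge R_{1,N}\ge\ln2$ suffices.
\end{proof}

We turn to an arbitrary convex body $\D\subset\mathbb{R}^d$, that is, a
compact convex set with nonempty interior. The role of $N$ passes to
the parameter $\nu$ of a self-concordant barrier $B$ for $\D$; one with
$\nu\le d$ always exists~\cite{LY}. We use only the following
properties~\cite[\S\S~4.1--4.2]{Nes04}. The function $B$ is smooth and
strictly convex in the interior of $\D$, and attains its minimum there.
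For every interior point $p$, the ellipsoid
$\{p+h:h^\top\nabla^2B(p)h\le1\}$ lies in $\D$, and
\begin{equation}\label{eq:nu}
\nabla B(p)\cdot(q-p)\le\nu\qquad\text{for all }q\in\D\,.
\end{equation}

\begin{theorem}\label{thm:bodies}
Let $\D\subset\mathbb{R}^d$ be a convex body with a
$\nu$-self-concordant barrier. Suppose that for every outcome $y$ the
function $e^{-\ell(\cdot,y)}$ is concave on $\D$ and not identically
zero.
\begin{itemize}
\item[(a)] If $1>\eta_1\ge\eta_2\ge\ldots>0$, there is a forecaster
that uses one subgradient of the loss per step and
satisfies~\eqref{eq:bound} with $4\nu$ in place of $N$.
In particular, the regret can be made at most $4\sqrt{\nu n}$ for a
given $n$, or at most $\sqrt{32\nu n}$ for all $n$ at once.
\item[(b)] If $\theta=\nu n/d^2\ge1$, there is a forecaster with
$$
\hL_n-\inf_{q\in\D}L_n(q)\le
\frac d2\ln\theta+\frac d2\ln\ln(e\theta)+Cd\,.
$$
\end{itemize}
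\end{theorem}
\begin{proof}
Place the origin at an interior point of $\D$, to be chosen later, and
average the barrier over dilations:
$$
\Psi(p)=\int_0^1\bigl(B(sp)-B(0)\bigr)\,ds\,,\qquad p\in\D\,.
$$
Applying~\eqref{eq:nu} to the points $sp$ and $sp+(1-s)v$, we get
\begin{equation}\label{eq:slope}
\nabla B(sp)\cdot v\le\frac\nu{1-s}
\qquad\text{for }p,v\in\D,\ 0\le s<1\,.
\end{equation}
Hence $B(sp)-B(0)\le-\nu\ln(1-s)$. It follows that $\Psi\le\nu$ and, by
dominated convergence, that the convex function $\Psi$ is continuous on
all of $\D$. In the interior, $\nabla\Psi(p)=\int_0^1s\nabla B(sp)\,ds$.

Let $a$ be a nonzero affine function with $a\ge0$ on $\D$.
Since the ellipsoid above lies in $\D$, we have
$(\nabla a\cdot h)^2\le a(p)^2\,h^\top\nabla^2B(p)h$ for all $h$.
In other words,
\begin{equation}\label{eq:logconvex}
B+\ln a\quad\text{is convex in the interior of }\D\,.
\end{equation}
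For a boundary point $p$, choose $a$ with $a(p)=0$ and $a(0)=1$.
Then~\eqref{eq:logconvex} shows that $\frac{d}{ds}B(sp)-\frac1{1-s}$ is
bounded below, so $\frac{d}{d\tau}\Psi(\tau p)\to+\infty$ as
$\tau\uparrow1$. Consequently, an affine function minus a positive
multiple of $\Psi$ attains its maximum only in the interior of $\D$.

We claim that if $0<\eta<1$, if $a$ is affine and nonnegative on $\D$,
and if $p,q$ are interior points, then
\begin{equation}\label{eq:step}
a\bigl((1-\tfrac\eta2)p\bigr)=1,\quad
\nabla\Psi(q)-\nabla\Psi(p)=\tfrac\eta4\nabla a
\quad\Longrightarrow\quad a(q)\le\frac1{1-\eta}\,.
\end{equation}
Write $\alpha=a(p)$, $\beta=a(0)$ and $x=a(q)$. These numbers are
positive, and $(1-\frac\eta2)\alpha+\frac\eta2\beta=1$.
The claim is clear if $x\le\alpha$, so let $x>\alpha$.
Put $w(s)=a(sp)=(1-s)\beta+s\alpha$; then $a(sq)\le(x/\alpha)w(s)$.
Monotonicity of the gradient in~\eqref{eq:logconvex} gives
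$$
\bigl(\nabla B(sq)-\nabla B(sp)\bigr)\cdot s(q-p)
\ge\frac{s^2(x-\alpha)^2}{a(sq)\,a(sp)}
\ge\frac{\alpha(x-\alpha)^2}{x}\,\frac{s^2}{w(s)^2}\,.
$$
The function $(\beta(1-s)^2-\alpha s^2)/w^2$ is the derivative of
$s(1-s)/w$, so its integral over $[0,1]$ vanishes. Therefore
$$
\Bigl(1+\frac\alpha\beta\Bigr)\int_0^1\frac{s^2}{w^2}\,ds
=\int_0^1\frac{s^2+(1-s)^2}{w^2}\,ds
\ge\frac12\int_0^1\frac{ds}{w^2}=\frac1{2\alpha\beta}\,.
$$
Integrating the previous inequality over $s$, we obtain
$$
\frac\eta4(x-\alpha)\ge\frac{(x-\alpha)^2}{2x(\alpha+\beta)}\,.
$$
Thus $1-\alpha/x\le\frac\eta2(\alpha+\beta)=1-(1-\eta)\alpha$, which
proves~\eqref{eq:step}.

Now let $G$ be any nonnegative function on $\D$ that differs from $\Psi$
by an affine function. It defines the following forecaster.
Let $p_t$ maximize $\sum_{k<t}a_k-4G/\eta_t$, and predict
$\hp_t=(1-\eta_t/2)p_t$. After seeing $y_t$, choose an affine function
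$a_t$ with
$$
a_t(\hp_t)=1\,,\qquad
a_t(q)\ge e^{\ell(\hp_t,y_t)-\ell(q,y_t)}\quad\text{for all }q\in\D\,.
$$
Such a function exists because $e^{-\ell(\cdot,y_t)}$ is concave, and
positive at the interior point $\hp_t$; the vector $-\nabla a_t$ is a
subgradient of the loss.

Let $\Phi_t$ be the maximum of $\sum_{k\le t}a_k-4G/\eta_t$, attained at
$q_t$, where again $\eta_0=\eta_1$. Both $p_t$ and $q_t$ are interior,
so $\nabla\Psi(q_t)-\nabla\Psi(p_t)=\frac{\eta_t}4\nabla a_t$.
From $G\ge0$, $\eta_t\le\eta_{t-1}$ and~\eqref{eq:step} we get
$\Phi_0\le0$ and
$$
\Phi_t\le\Phi_{t-1}+a_t(q_t)\le\Phi_{t-1}+\frac1{1-\eta_t}\,.
$$
Hence, for every $q\in\D$,
\begin{equation}\label{eq:linear}
\sum_{t=1}^na_t(q)\le\frac{4G(q)}{\eta_n}+\sum_{t=1}^n\frac1{1-\eta_t}\,,
\end{equation}
while $\hL_n-L_n(q)\le n\ln\bigl(\frac1n\sum_ta_t(q)\bigr)$.

(a) Place the origin at the minimizer of $B$. Then $0\le\Psi\le\nu$, and
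we take $G=\Psi$. The rates are tuned as in
Theorem~\ref{thm:states}(a).

(b) We find a small family of functions $G$ such that one of them nearly
vanishes at any given $q$. Place the origin at the Santal\'o point of
$\D$, so that the polar body
$\D^\circ=\{\xi:\xi\cdot v\le1\text{ for all }v\in\D\}$ has its centroid
at~$0$. Let $K$ be the convex hull of $\D\cup(-\D)$. Then
$K^\circ=\D^\circ\cap(-\D^\circ)$, and the centroid condition implies
$\vol K^\circ\ge2^{-d}\vol\D^\circ$~\cite{MP}.
Translates of $\frac12K^\circ$ centred in $\D^\circ$ lie in
$\frac32\D^\circ$, so a maximal packing shows that $6^d$ translates of
$K^\circ$ cover $\D^\circ$.
By Milman's theorem~\cite[Ch.~7]{Pisier}, in suitable linear coordinates
the symmetric body $K$ and its polar are each covered by $C^d$ Euclidean
unit balls. In these coordinates, for $0<\eps\le1/2$, the set
$\D+\D^\circ$ is covered by $(C/\sqrt\eps)^d$ balls of radius
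$\sqrt\eps$.

Put $M=2\nu\ln(e/\eps)$. For $q\in\D$ write $q'=(1-\eps)q$ and
$\xi=\nabla\Psi(q')$. By~\eqref{eq:slope}, for $v\in\D$ and
$1/2\le\tau<1$,
$$
\nabla\Psi(\tau q)\cdot v\le\int_0^1\frac{\nu\,ds}{1-s\tau}
\le2\nu\ln\frac1{1-\tau}\,.
$$
Taking $\tau=1-\eps$ shows that $\xi\in M\D^\circ$. Taking $v=q$ and
integrating over $\tau$ shows that $\Psi(q)-\Psi(q')\le\eps M$.
The points $q'+\xi/M$ lie in $\D+\D^\circ$. So there are at most
$(C/\sqrt\eps)^d$ points $q_i\in\D$, with corresponding $q_i'$ and
$\xi_i$, such that for each $q\in\D$ some $i$ satisfies
$$
(\xi-\xi_i)\cdot(q'-q_i')
\le\frac M4\Bigl|\,q'-q_i'+\frac{\xi-\xi_i}M\,\Bigr|^2\le\eps M\,.
$$
(Covering points and gradients together is the device used
in~\cite{Dudley} to approximate convex bodies by polytopes.)

Let $G_i(p)=\Psi(p)-\Psi(q_i')-\xi_i\cdot(p-q_i')\ge0$.
For $q$ and $i$ as above, convexity gives
$G_i(q')\le(\xi-\xi_i)\cdot(q'-q_i')\le\eps M$.
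Inequality~\eqref{eq:nu}, with the origin as its second point, gives
$\xi\cdot q'\ge-\nu$ and $\xi_i\cdot q_i'\ge-\nu$. Therefore
\begin{align*}
-\xi_i\cdot q'
&=(\xi-\xi_i)\cdot(q'-q_i')+\xi\cdot q_i'-\xi\cdot q'-\xi_i\cdot q_i'\\
&\le\eps M+M+2\nu\le\tfrac52M\,,
\end{align*}
and
$$
G_i(q)=G_i(q')+\Psi(q)-\Psi(q')-\frac\eps{1-\eps}\,\xi_i\cdot q'
\le7\eps M\,.
$$
Take $\eps=1/(2\theta\ln(e\theta))$. Then $\eps\ln(e/\eps)\le1/\theta$,
so $G_i(q)\le\rho$, where $\rho=14d^2/n$.
By~\eqref{eq:linear}, the forecaster defined by $G_i$ and the constant
rate $1/(1+\sqrt{n/(4\rho)})$ loses at most
$L_n(q)+4\sqrt{\rho n}\le L_n(q)+15d$.

Finally, treat these forecasters as experts. As the loss is exp-concave,
their exponentially weighted average with learning rate~$1$ exceeds the
loss of the best one by at most the logarithm of their
number~\cite[\S~3.3]{CBL}, which is at most $\frac d2\ln(1/\eps)+Cd$.
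\end{proof}

In the last step, exponential weights were applied to forecasters that
learn. The usual approach applies them to the constant predictions, and
for quantum states that cannot be optimal.

\begin{theorem}\label{thm:bayes}
Let $CN\le n\le N^3$, and let $\pi$ be any probability measure on $\St$,
possibly depending on $n$. Then the forecaster
$$
\hp_t=\frac{\int p\,e^{-L_{t-1}(p)}\,d\pi(p)}
           {\int e^{-L_{t-1}(p)}\,d\pi(p)}
$$
has regret at least $c\sqrt{Nn\ln(n/N)}$ on some sequence
$y_1,\ldots,y_n$.
\end{theorem}
\begin{proof}
Let $P$ be a uniformly random orthogonal projection of rank
$k=\lfloor N/2\rfloor$, and let $Q=I-P$. Given $P$, let $y_t=x_tx_t^*$,
where the $x_t$ are independent standard complex Gaussian vectors in the
range of $P$. Put $\Lambda(p)=\prod_tx_t^*px_t$.
Since $\tr(yp)$ is linear in $p$, the forecaster loses exactly
$-\ln\int\Lambda\,d\pi$. As
$\Lambda\le\sqrt{\Lambda\cdot\max\Lambda}$, its regret is at least
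$\frac12\ln\Lambda(P/k)-\ln\int\sqrt\Lambda\,d\pi$.
We have $\E\ln(|x_t|^2/k)\ge-1/k$ and $n/(2k)\le2\sqrt{Nn}$, so the
expected regret is at least
\begin{equation}\label{eq:bayes}
-2\sqrt{Nn}-\ln\sup_{p\in\St}\E\sqrt{\Lambda(p)}\,.
\end{equation}

Fix $p$ and condition on $P$. The variable $Z=x_1^*px_1$ is a linear
combination of independent standard exponential variables. Its mean is
$\tau=1-\tr(Qp)$, its variance is $\sigma^2=\tr(PpPp)$, and its fourth
central moment is at most $9\sigma^4$.
By the H\"older, triangle and Cauchy--Schwarz inequalities,
$$
\frac\sigma3\le\E|Z-\tau|\le2\,\E|Z-1|
\le4\Bigl(\E(\sqrt Z-1)^2\Bigr)^{1/2}.
$$
Also $\tr p^2\le\sigma^2+2\tr(Qp^2)\le\sigma^2+2\tr(Qp)$. Hence
$$
1-\E\sqrt Z=\frac{1-\tau}2+\frac12\E(\sqrt Z-1)^2
\ge\frac{\tr(Qp)}4+\frac{\tr p^2}{288}\,.
$$
Removing the conditioning, we get
\begin{equation}\label{eq:affinity}
\E\sqrt{\Lambda(p)}\le e^{-n\tr p^2/288}\;\E e^{-n\tr(Qp)/4}\,.
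\end{equation}

Let $r\le N/4$ be a positive integer. If $\tr p^2\ge1/(4r)$, the
right-hand side of~\eqref{eq:affinity} is at most $e^{-cn/r}$.
Otherwise the eigenvalues of $p$ exceeding $1/(2r)$ sum to less than
$1/2$. Then $p\succeq p'/2$ for a state $p'\preceq I/r$, and $rp'$ is a
convex combination of projections of rank $r$.
By convexity and unitary invariance, the right-hand side
of~\eqref{eq:affinity} is at most
$$
\E\exp\Bigl(-\frac n{8r}\sum_{j=1}^r|Qe_j|^2\Bigr),
$$
where now $Q$ is fixed and $e_1,\ldots,e_r$ is a uniformly random
orthonormal system.
Given $e_1,\ldots,e_{j-1}$, their orthogonal complement contains a
subspace of the range of $Q$ of dimension $s=\lceil N/4\rceil$.
So $|Qe_j|^2$ is at least a $\mathrm{Beta}(s,N-j+1-s)$ variable, whose
density at $z$ is at most $N^sz^{s-1}/\Gamma(s)$.
The last expectation is therefore at most $(8rN/n)^{rs}$.

Put $b=n/N\in[C,N^2]$ and $r=\lceil\sqrt{b/\ln b}\,\rceil$.
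If $C$ is large, then $r\le N/4$ and $8r/b\le b^{-1/4}$.
In both cases we obtain
$\E\sqrt{\Lambda(p)}\le\exp(-c\sqrt{Nn\ln b})$.
Substituting this into~\eqref{eq:bayes}, with $C$ large enough to absorb
the first term, completes the proof.
\end{proof}

The best earlier bounds for quantum states known to us are of two kinds.
The quantum version~\cite{LHL} of Soft-Bayes~\cite{OLL} has regret
$O(\sqrt{Nn\ln N})$, and mirror descent with the log-determinant has
regret at most $2\sqrt{Nn\ln n}+N\ln n+2$~\cite{TCL}.
Slower algorithms achieve $O(N^3\ln^2n)$~\cite{ZAK} and
$O(N^2\ln(n+N))$~\cite{TCXL}.
Theorem~\ref{thm:states} removes the logarithm from the bounds of the
first kind, using one matrix inversion and one squaring per step.
It also shows that for $N\ll n\ll N^3$ no amount of computation improves
on $2\sqrt{Nn}$, even in the constant.
Ordinary portfolios, where all $y_t$ are diagonal, have no such range:
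their minimax regret is of order $N\ln(2+n/N)$ for all
$n\ge N$~\cite{OC,SW}.
The potential of~\cite{BSS} was interpreted as regret minimization for
linear losses in~\cite{ALO}.

The threshold $N^3$ is familiar from tomography. Suppose that one of $H$
states is chosen uniformly, and that $n$ copies of it are measured one
at a time, adaptively. Under any state, a sequence of results is at most
$e^{2\sqrt{Nn}}$ times as likely as under the resolvent forecaster.
So the state is identified with probability at most $e^{2\sqrt{Nn}}/H$.
For $H=e^{cN^2}$ separated states, this recovers the constant-accuracy
case of the lower bound $n\ge cN^3$ of~\cite{CHLLS}.

For a general body, Theorem~\ref{thm:bodies}(a) removes the logarithmic
factors from the $\sqrt{\nu n}$ guarantee of Nesterov's barrier
subgradient method~\cite{Nes11}, which uses $B$ itself where we use
$\Psi$. Part (b) replaces the leading term $d\ln n$ of continuous
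exponential weights~\cite{HAK} by $\frac d2\ln(\nu n/d^2)$.
By Theorem~\ref{thm:states}, the bound $4\sqrt{\nu n}$ cannot be
improved by more than a factor~$2$, and the leading term of (b) cannot
be improved.
Inequality~\eqref{eq:linear} also applies under the assumptions
of~\cite{Chernov}, where $\ell$ is convex with values in $[0,1]$.
For a subgradient $g_t$, the function $a_t(q)=1-g_t\cdot(q-\hp_t)$ is
then nonnegative, and the regret against all of $\D$ is at most
$\sqrt{32\nu n}+4\nu$.

We have not found the limit of $R_{n,N}/N^2$ when $n/N^3$ tends to a
positive constant. The forecaster of Theorem~\ref{thm:bodies}(b) uses
exponentially many experts, and we do not know whether its bound can be
attained in polynomial time.

\end{document}
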